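# KVMark: Locally Differentially Private Key-Value Data Collection with the Optimal Frequency–Mean Tradeoff

Claude

*Autonomous unpublished manuscript*

## Abstract

In key-value data collection under local differential privacy (LDP), each user holds up to $\ell$ pairs, and a server estimates the frequency and the value mean of every key. The PCKV protocols of Gu et al. have mean square error proportional to $\ell^2$ on large domains. Later mechanisms reached the optimal order, which is linear in $\ell$, but left the optimal constants and the tradeoff between the two tasks open. We determine both, for every $\ell$ and every privacy budget $\epsilon$, in the limit of many keys and many users. We show that every non-interactive protocol must divide one explicit amount of Fisher information between keys and values. Our protocol, KVMark, attains the full amount and divides it through a single correlation parameter. Its frequency error and worst-case mean error trace the entire Pareto frontier.

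## 1 Introduction

Local differential privacy lets an untrusted server learn statistics from reports that users randomize themselves. Many records are sets of key-value pairs, such as products and their ratings. The server then wants to know how many users hold each key and what its average value is.

Gu, Li, Cheng, Xiong and Cao [1] proposed PCKV for this task. They perturb one sampled pair, prove a tight composition of the key and value budgets, and optimize the resulting error bound. Mechanisms that use all of a user's pairs have since improved the order of the error [4, 5, 6, 7]. Their lower bounds hold up to constant factors, so they neither identify a best protocol nor show how much mean accuracy must be paid for frequency accuracy.

We answer both questions. Let $p$ be the unique root in $(0,\frac1{2\ell})$ of the first equation below, let $q=1-p$, and define $V$ by the second:

$$2\ell p+(1-e^{-\epsilon})q^\ell=1,\qquad V=\frac{4\ell^2pq}{(1-2\ell p)^2}. \tag{1}$$

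With $n$ users, true frequency $f_k^*$ and true mean $m_k^*$, our protocol with parameter $t$ has, to leading order,

$$\mathrm{MSE}_{\hat f_k}=\frac{V}{nt},\qquad \mathrm{MSE}_{\hat m_k}\le\frac{1}{nf_k^{*2}}\left(\frac{V}{1-t}+\frac{V}{t}\,m_k^{*2}\right). \tag{2}$$

Our contributions are the following.

(1) We propose KVMark, a one-round $\epsilon$-LDP protocol that achieves (2) for a range of $t$ containing $[\frac12,1)$ (Theorems 1 and 2).

(2) We prove that every non-interactive protocol, with any estimators, has worst-case errors at least those in (2) for some $t\in[0,1]$ (Theorem 3).

(3) We deduce the exact tradeoff, which is our main result (Theorem 4). In particular, the minimax constant is $V$ for frequencies, even with sequential interaction, and $4V$ for means in one round.

## 2 Related Work

For one categorical item per user, sharp results are known. Wang et al. [8] obtained the variance constant $4e^\epsilon/(e^\epsilon-1)^2$, which is $V$ at $\ell=1$. Ye and Barg [9] and Pan [10] proved sharp lower bounds. Barnes, Chen and Özgür [11] combined Fisher information under LDP with the van Trees inequality [12], and we follow that route.

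Key-value collection was introduced by Ye et al. [2] and improved in [1]. For sets of items, PrivSet [3] favors output subsets that intersect the padded input, and Wheel [4] attains the optimal order of error. Our perturbation uses the intersection rule of PrivSet. What we add to it is a tunable correlation between the two values of a key.

For sparse vectors, Zhou et al. [5] gave nearly matching bounds. Wang et al. [6] proposed Collision and CoCo, with a lower bound of the same order for $\epsilon\le1$. Zhao et al. [7] reach this order with robustness to poisoning. To our knowledge, no sharp constant was known for $\ell\ge2$, and the exact frequency–mean tradeoff was not known for any $\ell$.

Our lower bound uses a mean–variance inequality for i.i.d. sums that appears in Li and Prokhorov [13]. It is related to maximizing the sum of squared degrees in graphs [14] and hypergraphs [15]. We do not claim this inequality as new. Since the lower bound depends on it, we include a self-contained proof by a different argument.

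## 3 Preliminaries

**Definition 1 (LDP).** A randomizer $Q$ is $\epsilon$-LDP if $Q(O\mid\mathcal S)\le e^\epsilon Q(O\mid\mathcal S')$ for all inputs $\mathcal S,\mathcal S'$ and all measurable output sets $O$.

In a protocol, each user sends one report through an $\epsilon$-LDP randomizer. The protocol is *non-interactive* if the randomizers are fixed in advance. They may differ between users and depend on public coins. It is *sequentially interactive* if they may also depend on earlier reports.

We write $x_+=\max\{x,0\}$, $x_-=(-x)_+$, and $\mathbb E[Y;G]=\mathbb E[Y\mathbf 1_G]$.

## 4 Key-Value Data Collection under LDP

### 4.1 Problem Statement

**System Model.** There are $n$ users and $d$ keys. Each user holds a set $\mathcal S$ of at most $\ell$ pairs $\langle k,v\rangle$, with distinct keys $k\in[d]$ and values $v\in[-1,1]$. This is the setting of [1, Theorem 4]. Let $f_k^*$ be the fraction of users who hold $k$, let $s_k^*$ be the sum of their values divided by $n$, and let $m_k^*=s_k^*/f_k^*$.

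**Threat Model.** Users follow the protocol, and the adversary sees all reports. Privacy covers a user's entire set.

**Objectives.** For $0<m\le1$ define

$$R_{\rm freq}=\sup\frac1d\sum_{k}\mathbb E(\hat f_k-f_k^*)^2,\qquad R_{\rm mean}(m)=\sup\frac1d\sum_{k:\ f_k^*\ge\frac1{2d},\ |m_k^*|\le m}f_k^{*2}\,\mathbb E(\hat m_k-m_k^*)^2,$$

where the suprema are over datasets. The weight $f_k^{*2}$ removes the factor $f_k^{*-2}$ that appears in (2) and in [1]. The threshold excludes very rare keys, and $m=1$ places no restriction on the means.

We fix $\ell$ and $\epsilon$ and consider sequences of protocols with

$$d\to\infty,\qquad n/d^2\to\infty. \tag{3}$$

The *error constants* of such a sequence are $A=\limsup nR_{\rm freq}$ and $B(m)=\limsup nR_{\rm mean}(m)$. Some condition on $n$ is needed when bias is allowed, since $\hat f_k=0$ already has $R_{\rm freq}\le\ell/d$. For unbiased estimators we give a bound with no such condition.

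### 4.2 PCKV

With its optimized budget allocation, the analysis of PCKV-UE in [1] gives $A=\ell^2h$ and $B(m)=\ell^2(g+hm^2)$, where

$$h=\frac{8(e^\epsilon+1)}{(e^\epsilon-1)^2},\qquad g=\frac{8(e^\epsilon+1)^2}{(e^\epsilon+3)(e^\epsilon-1)^2}. \tag{4}$$

The corresponding quantities for PCKV-GRR grow with $d$. Two limitations remain. Sampling one pair costs the factor $\ell^2$. In addition, the allocation is optimized within one family of mechanisms, and only through an approximation of the error.

## 5 Proposed Mechanism and Its Optimality

Fix $t\in[t_0,1]$, where $t_0=\frac{q-p}{2q}<\frac12$. Put

$$\rho=2t-1,\qquad Z=e^\epsilon-(e^\epsilon-1)q^\ell,\qquad c=(e^\epsilon-1)q^{\ell-1}/Z.$$

By (1), $Z=2\ell pe^\epsilon$ and $c=(1-2\ell p)/(2\ell pq)$. Hence $V=1/(c^2pq)$.

### 5.1 Perturbation Mechanism

A report contains two bits $(y_{k,1},y_{k,-1})$ for each $k\in[d+\ell]$. We call them *marks*. Under the *base distribution* $\pi$, different keys are independent, and each pair of marks has the law

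$$\Pr(1,1)=p^2+\rho pq,\qquad \Pr(1,0)=\Pr(0,1)=(1-\rho)pq,\qquad \Pr(0,0)=q^2+\rho pq.$$

These numbers are nonnegative for $t\in[t_0,1]$. Each mark is Bernoulli$(p)$, and the two marks of a key have correlation $\rho$.

**Algorithm 1 (KVMark).**

1. Pad $\mathcal S$ to exactly $\ell$ pairs, using distinct dummy keys from $\{d+1,\dots,d+\ell\}$ with value $1$.
2. Independently replace each value $v$ by $1$ with probability $\frac{1+v}2$, and by $-1$ otherwise.
3. Draw $y\sim\pi$. Accept it if $y_{k,v}=1$ for one of the $\ell$ pairs $\langle k,v\rangle$. Otherwise accept it with probability $e^{-\epsilon}$.
4. Repeat step 3 until acceptance, and report only the accepted $y$.

**Theorem 1 (Privacy).** KVMark satisfies $\epsilon$-LDP.

*Proof.* See Appendix A.

### 5.2 Aggregation and Estimation

For a key $k$, let $n_1$ and $n_2$ count the reports with $y_{k,1}=1$ and with $y_{k,-1}=1$. The server computes

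$$\hat f_k=\frac{n_1+n_2-2np}{2t\,ncpq},\qquad \hat s_k=\frac{n_1-n_2}{2(1-t)\,ncpq},\qquad \hat m_k=\begin{cases}\hat s_k/\hat f_k&\text{if }|\hat s_k|<\hat f_k,\\ \operatorname{sign}\hat s_k&\text{otherwise,}\end{cases}$$

with $\operatorname{sign}0=1$. At $t=1$ only $\hat f_k$ is computed.

**Theorem 2 (Estimation Error).** For all $n$, $d$ and datasets, $\hat f_k$ is unbiased and $\operatorname{Var}\hat f_k\le(1+cf_k^*)V/(nt)$. If $t<1$, then $\hat s_k$ is unbiased, and for $f_k^*>0$,

$$f_k^*\sqrt{\mathbb E(\hat m_k-m_k^*)^2}\le\sqrt{\frac{1+cf_k^*}{n}\left(\frac V{1-t}+\frac Vt\,m_k^{*2}\right)}+\frac{C}{nf_k^*},$$

where $C$ depends only on $\ell,\epsilon,t$. Consequently $A\le V/t$ and $B(m)\le V/(1-t)+m^2V/t$.

*Proof.* See Appendix B.

**Communication.** Appendices A and B use independence of only $\ell+1$ keys at a time. They also hold for any $p\in(0,1)$, with $V$ read as $1/(c^2pq)$. Choose a prime $P\in[d+\ell,2(d+\ell)]$, and round the law of a pair symmetrically to multiples of $1/P$. The marks can then be generated from the values of a random polynomial of degree at most $\ell$ over $\mathbb F_P$. Reporting the accepted polynomial takes $O(\ell\log(d+\ell))$ bits. Privacy remains exact, and the error constants do not change.

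### 5.3 Lower Bound for All Protocols

The next lemma limits how much the likelihood of one output can depend on one of the $\ell$ items.

**Lemma 1 (Information per Item).** Let $x_1,\dots,x_\ell$ be i.i.d. on a finite set. Let $L(x_1,\dots,x_\ell)>0$ be symmetric, with $\max L\le e^\epsilon\min L$. Then

$$\operatorname{Var}\big(\mathbb E[L\mid x_1]\big)\le(\mathbb EL)^2/V.$$

*Proof.* See Appendix C.

**Theorem 3 (Lower Bound).** Read $V/0$ as $\infty$.

(a) For every sequence of non-interactive $\epsilon$-LDP protocols satisfying (3), there is $t\in[0,1]$ such that

$$A\ge\frac Vt,\qquad B(m)\ge\frac V{1-t}+\frac Vt\,m^2\quad\text{for all }m\in(0,1].$$

(b) Under (3), sequentially interactive protocols satisfy $A\ge V$.

(c) Let $d\to\infty$ with $n$ arbitrary. Suppose non-interactive protocols give unbiased estimates of all $f_k^*$ and $s_k^*$. Then for some $t\in[0,1]$ we have $A\ge V/t$, and the analogous constant for $\hat s_k$ is at least $V/(1-t)$.

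*Proof.* See Appendix D.

**Interpretation of Theorem 3.** The effect of a pair $\langle k,v\rangle$ on the likelihood has an even and an odd part in $v$. The even part carries information about frequencies, and the odd part about value sums. The two are orthogonal, and Lemma 1 bounds their total information by $1/V$. A mean is a ratio, so its error depends on both parts.

### 5.4 Optimal Allocation

**Theorem 4 (Optimal Frequency–Mean Tradeoff).** Fix any $\ell\ge1$ and $\epsilon>0$, and consider all non-interactive $\epsilon$-LDP protocols in the regime (3).

(i) The minimum of $A$ is $V$. Sequential interaction does not lower it.

(ii) Let $V<A_0\le2V$. Subject to $A\le A_0$,

$$\min B(m)=\frac{A_0V}{A_0-V}+A_0m^2.$$

KVMark with $t=V/A_0$ attains this for all $m\in(0,1]$ simultaneously.

(iii) For weights $\alpha\ge0$ and $\beta>0$,

$$\min\{\alpha A+\beta B(1)\}=V\big(\sqrt{\alpha+\beta}+\sqrt\beta\big)^2.$$

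In particular, $\min B(1)=4V$.

*Proof.* See Appendix E.

**Interpretation of Theorem 4.** The Pareto frontier of finite pairs $(A,B(1))$ is the curve $B(1)=A^2/(A-V)$ for $V<A\le2V$. Thus a protocol with optimal worst-case mean error must have at least twice the optimal frequency error.

## 6 Evaluation

The comparisons in this section are analytic.

**Comparison with PCKV.** Apply Lemma 1 to $\ell$ Bernoulli$(p')$ bits, with $L=e^\epsilon$ if some bit is $1$ and $L=1$ otherwise. Choosing $(1-p')^\ell=e^\epsilon/(e^\epsilon+1)$ gives

$$V\le\frac{4}{(e^\epsilon-1)^2\,\big((1+e^{-\epsilon})^{1/\ell}-1\big)}\le\frac{4\ell(e^\epsilon+\frac12)}{(e^\epsilon-1)^2},$$

where we used $\ln(1+x)\ge2x/(2+x)$. By (4), $2V<\ell h$ and $2V\le\frac32\ell g$. At $t=\frac12$, KVMark therefore improves the frequency constant of PCKV-UE by more than a factor $\ell$. It improves the mean constant by at least a factor $2\ell/3$, at every $m$.

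For $\ell=1$, take $t=q/2\ge t_0$. Then $V/t=h$ and $V/(1-t)=he^\epsilon/(e^\epsilon+2)<g$. So PCKV-UE is strictly improved for every $\ell$ and $\epsilon$.

**Comparison with Collision.** With $T$ buckets, the variance formula of [6] gives the frequency constant

$$\frac{2(T-1)\,(T+\ell(e^\epsilon-1))^2}{(e^\epsilon-1)^2(T-\ell)^2}.$$

The table lists frequency constants, with $T$ optimized. For Collision and for KVMark at $t=\frac12$, the mean constant is $1+m^2$ times the entry.

| Setting | PCKV-UE | Collision | KVMark, $t=\frac12$ | KVMark, $t=1$ |
|---|---|---|---|---|
| $\epsilon=1$, $\ell=2$ | 40.3 | 17.1 | 15.9 | 7.95 |
| $\epsilon=1$, $\ell=100$ | $1.01\cdot10^5$ | 953 | 850 | 425 |
| $\epsilon\to0$, then $\ell\to\infty$ | $16\ell^2/\epsilon^2$ | $13.5\ell/\epsilon^2$ | $4e\ell/\epsilon^2$ | $2e\ell/\epsilon^2$ |

## 7 Conclusion

We determined the exact large-domain tradeoff between frequency error and worst-case mean error for one-round key-value collection, for every set size and privacy budget. Three cases remain open. The first is the exact risk at a fixed $d$. The second is the mean constant with interaction. The third is the optimum for $m<1$ when frequency accuracy is given up so far that $t<t_0$. Theorem 3 applies there, but we do not claim that it is attained.

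## Appendix A. Proof of Theorem 1

Fix the padded and discretized set. The output law is $\pi(y)w(y)/Z$, where $w(y)=e^\epsilon$ if a held pair is marked and $w(y)=1$ otherwise. The normalizer is the same $Z$ for every input, because the $\ell$ held marks are independent Bernoulli$(p)$ variables under $\pi$. So every output probability lies between $\pi(y)/Z$ and $e^\epsilon\pi(y)/Z$. Averaging over the discretization preserves these bounds. ∎

## Appendix B. Proof of Theorem 2

Fix $k$ and omit it from the notation. The estimates $\hat f$ and $\hat s$ are the averages over users of

$$U=\frac{y_1+y_{-1}-2p}{(1+\rho)cpq},\qquad D=\frac{y_1-y_{-1}}{(1-\rho)cpq}.$$

Under $\pi$, these are centered and uncorrelated, with $\mathbb EU^2=V/t$ and $\mathbb ED^2=V/(1-t)$.

If a user does not hold $k$, her pair of marks has the base law. If she holds it with discretized value $v$, its density relative to the base law is

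$$\frac{e^\epsilon-(e^\epsilon-1)q^{\ell-1}(1-y_v)}{Z}=1+c(y_v-p).$$

In that case $\mathbb EU=1$ and $\mathbb ED=v$. Discretization preserves the expected value, so both estimates are unbiased.

Put $\xi=\hat f-f^*$ and $\zeta=\hat s-s^*$. The density above is at most $1+c$, and a fraction $f^*$ of the users hold $k$. Therefore

$$\mathbb E\xi^2\le\frac{(1+cf^*)V}{nt},\qquad \mathbb E(\zeta-m^*\xi)^2\le\frac{1+cf^*}{n}\left(\frac V{1-t}+\frac Vt\,m^{*2}\right).$$

We have $\zeta-\hat m\xi=f^*(\hat m-m^*)+(\hat s-\hat m\hat f)$. The last term is zero if $|\hat s|<\hat f$. Otherwise both terms are nonnegative when $\hat m=1$, and both are nonpositive when $\hat m=-1$. Hence

$$f^*|\hat m-m^*|\le|\zeta-\hat m\xi|\le|\zeta|+|\xi|.$$

Writing $\zeta-\hat m\xi=\zeta-m^*\xi-(\hat m-m^*)\xi$ and using both inequalities gives

$$f^*|\hat m-m^*|\le|\zeta-m^*\xi|+|\xi|(|\zeta|+|\xi|)/f^*.$$

Both $\xi$ and $\zeta$ are averages of bounded, independent, centered variables, so their fourth moments are $O(n^{-2})$. Minkowski's inequality gives the stated bound. The bounds on $A$ and $B(m)$ follow from $\sum_kf_k^*\le\ell$, the threshold $f_k^*\ge1/(2d)$, and (3). ∎

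## Appendix C. Proof of Lemma 1

We use the following inequality. It appears with a different parametrization in [13, Proposition 3 and Theorem 1], and we prove it in Appendix F.

**Lemma 2.** Let $0<p\le\frac1{2\ell}$, $q=1-p$ and $\tau=\frac12-\ell p$. If $S$ is a sum of $\ell$ i.i.d. variables with mean $0$ and variance $pq$, then $\mathbb E(\tau-S)_+\le q^\ell/2$.

Scale $L$ so that $1\le L\le e^\epsilon$. Put $L_1(x)=\mathbb E[L\mid x_1=x]$. We may assume $\operatorname{Var}L_1>0$. Take $p$ from (1), and let

$$S=\sqrt{pq/\operatorname{Var}L_1}\ \sum_{i=1}^\ell\big(L_1(x_i)-\mathbb EL\big).$$

By symmetry, $\mathbb E[LS]=\ell\sqrt{pq\operatorname{Var}L_1}$. By Lemma 2 and (1),

$$\mathbb E[L(S-\tau)]\le e^\epsilon\,\mathbb E(S-\tau)_+-\mathbb E(\tau-S)_+=(e^\epsilon-1)\,\mathbb E(\tau-S)_+-e^\epsilon\tau\le0.$$

Thus $\operatorname{Var}L_1\le\tau^2(\mathbb EL)^2/(\ell^2pq)=(\mathbb EL)^2/V$. ∎

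## Appendix D. Proof of Theorem 3

**Step 1. Define the split $t$.** Let $\mu$ be uniform on $\Omega=[d]\times\{\pm1\}$. For $x\in\Omega^\ell$, let $\mathcal S(x)$ be the set of its entries if their keys are distinct, and the empty set otherwise.

For a randomizer $Q$, let $L_y(x)$ be the density of $Q(\cdot\mid\mathcal S(x))$ relative to the probability measure $Q(\cdot\mid\emptyset)$. Integrals over $y$ refer to this measure. For almost every $y$, the function $L_y$ satisfies the hypotheses of Lemma 1 and takes values in $[e^{-\epsilon},e^\epsilon]$.

When the entries of $x$ are i.i.d. with law $\nu$, put $L_0^\nu=\mathbb EL_y$ and $L_1^\nu(k,v)=\mathbb E[L_y\mid x_1=(k,v)]$. Define the even and odd parts

$$e_k^\nu=\frac{L_1^\nu(k,1)+L_1^\nu(k,-1)}2-L_0^\nu,\qquad o_k^\nu=\frac{L_1^\nu(k,1)-L_1^\nu(k,-1)}2,$$

and set

$$I_e=\frac1d\sum_k\int\frac{(e_k^\mu)^2}{L_0^\mu},\qquad I_o=\frac1d\sum_k\int\frac{(o_k^\mu)^2}{L_0^\mu}.$$

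We have $\operatorname{Var}_\mu L_1^\mu=\frac1d\sum_k[(e_k^\mu)^2+(o_k^\mu)^2]$ and $\int L_0^\mu=1$. So Lemma 1 gives

$$I_e+I_o\le1/V. \tag{5}$$

Average $VI_e$ over the users and the public coins. Pass to a subsequence on which this average converges, and call the limit $t\in[0,1]$. It does not depend on $m$.

**Step 2. Construct a prior.** Fix reals $a,b$ and $m_0\in[0,1)$, and put $\delta=(d^2/n)^{1/4}\to0$. Independently for each key, draw a uniform sign $\sigma_k$ and a number $\theta_k\in[-\delta,\delta]$ with density $\delta^{-1}\cos^2(\pi\theta/(2\delta))$. This density has Fisher information $\pi^2/\delta^2=o(n/d^2)$. Let

$$\nu(k,v)=\frac{1+a\theta_k+v\sigma_k(m_0+b\theta_k)}{2N},\qquad N=\sum_j(1+a\theta_j).$$

This is a probability distribution once $\delta$ is small. Each user independently receives $\mathcal S(x)$ with $x\sim\nu^\ell$.

Let $f_k$ and $s_k$ be the expectations of $f_k^*$ and $s_k^*$ given $(\sigma,\theta)$, and let $m_k=s_k/f_k$. Then $f_k$ equals $(1+a\theta_k)N^{-\ell}$ times a factor that does not depend on $\theta_k$. Also $\sigma_km_k=(m_0+b\theta_k)/(1+a\theta_k)$. Writing $\partial_k=\partial/\partial\theta_k$, we have uniformly

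$$f_k=\tfrac\ell d(1+o(1)),\qquad \partial_kf_k=\tfrac\ell d(a+o(1)),\qquad \partial_k(\sigma_km_k)=b-am_0+o(1). \tag{6}$$

**Step 3. Bound the Fisher information.** Differentiation gives $\partial_kL_0^\nu=\frac\ell N(ae_k^\nu+b\sigma_ko_k^\nu)$. So one report has Fisher information

$$J_k=\frac{\ell^2}{N^2}\int\frac{(ae_k^\nu+b\sigma_ko_k^\nu)^2}{L_0^\nu}$$

about $\theta_k$. We claim that for $j\le\ell$, every fixed $H:\Omega^j\to[0,1]$ and every $\theta$,

$$\mathbb E_\sigma\big|\mathbb E_{\nu^j}H-\mathbb E_{\mu^j}H\big|=O(\delta+d^{-1/2}), \tag{7}$$

uniformly in $H$ and $\theta$. Setting $\theta=0$ changes $\nu^j$ by $O(\delta)$ in total variation. At $\theta=0$, the measure $\mathbb E_\sigma\nu^j$ agrees with $\mu^j$ on tuples with distinct keys, and the other tuples have mass at most $\ell^2/d$. Flipping one sign changes $\mathbb E_{\nu^j}H$ by at most $\ell/d$, so its variance is at most $\ell^2/d$ by the Efron–Stein inequality. This proves (7).

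The integrand in $J_k$ is a Lipschitz function of $(L_0^\nu,L_1^\nu(k,1),L_1^\nu(k,-1))\in[e^{-\epsilon},e^\epsilon]^3$. In a non-interactive protocol, $Q$ is independent of $(\sigma,\theta)$. By (7), we may therefore replace $\nu$ by $\mu$ at an expected cost of $o(1)$, uniformly in $Q$ and $k$. The cross term then vanishes on averaging over $\sigma_k$.

Let $\mathcal J_k$ be the expected information in all $n$ reports. Information adds over users, so (5) gives

$$\frac1d\sum_k\mathcal J_k\le\frac{n\ell^2}{d^2}\left(\frac{a^2t+b^2(1-t)}V+o(1)\right). \tag{8}$$

**Step 4. Apply the van Trees inequality.** Let $\psi(\sigma,\theta)$ be smooth in $\theta$, and let $\hat\psi$ be a bounded function of the reports, the public coins and $\sigma$. Integration by parts in $\theta_k$ gives

$$\mathbb E\big[(\hat\psi-\psi)\,\partial_k\ln(\text{joint density})\big]=\mathbb E\,\partial_k\psi.$$

Cauchy–Schwarz then yields the van Trees inequality [12]:

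$$\mathbb E(\hat\psi-\psi)^2\ge\frac{(\mathbb E\,\partial_k\psi)^2}{\mathcal J_k+\pi^2/\delta^2}.$$

We may assume $\hat f_k\in[0,1]$ and $\hat m_k\in[-1,1]$, since clipping cannot increase the risks. Take $\psi=f_k$ with $(a,b,m_0)=(1,0,0)$. By (6), (8) and convexity of $1/x$,

$$\liminf\frac nd\sum_k\mathbb E(\hat f_k-f_k)^2\ge\frac Vt. \tag{9}$$

Next take $\psi=\sigma_km_k$ with $0<m_0<m$. For $0<t<1$, choose $a=-m_0/t$ and $b=1/(1-t)$. The same argument gives

$$\liminf\frac nd\sum_k\mathbb E\big[f_k^2(\hat m_k-m_k)^2\big]\ge\frac{V(b-am_0)^2}{a^2t+b^2(1-t)}=\frac V{1-t}+\frac Vt\,m_0^2. \tag{10}$$

For $t=0$ choose $(a,b)=(1,0)$, and for $t=1$ choose $(a,b)=(0,1)$. In these cases the lower limit is infinite.

**Step 5. Pass to empirical quantities.** Put $\eta_k=|f_k^*-f_k|+|s_k^*-s_k|$. Then $\mathbb E\eta_k^2\le4\,\mathbb Ef_k/n=o(1/n)$. By Minkowski's inequality, (9) implies $A\ge V/t$.

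Let $G_k$ be the event that $f_k^*\ge1/(2d)$ and $|m_k^*|\le m$. On $G_k$,

$$f_k|\hat m_k-m_k|\le f_k^*|\hat m_k-m_k^*|+\eta_k.$$

Off $G_k$, and far enough along the sequence, either $\eta_k\ge f_k/3$ or $\eta_k\ge(m-|m_k|)f_k\ge(m-m_0)f_k/2$. In both cases $f_k|\hat m_k-m_k|\le2f_k=O(\eta_k)$. Thus Minkowski's inequality transfers (10) to $B(m)$. Letting $m_0\uparrow m$ proves (a).

**Step 6. Prove the two variants.** For (b), take $(a,b,m_0)=(1,0,0)$. Then $\nu$ is within $O(\delta)$ of $\mu$ for every $\theta$. By (5), $\frac1d\sum_kJ_k\le(\ell/d)^2(1/V+o(1))$ uniformly in $Q$ and $\theta$. Apply this to each user conditionally on the earlier reports. The chain rule for Fisher information gives (8) with $t=1$, and Steps 4 and 5 give $A\ge V$.

For (c), work at $\theta=0$ and $m_0=0$, where $\nu=\mu$. Apply the Cramér–Rao inequality to $f_k$ with $(a,b)=(1,0)$, and to $s_k$ with $(a,b)=(0,1)$. Both derivatives have absolute value $\frac\ell d(1+o(1))$. The informations, averaged over keys, are $(\ell/d)^2$ times the sums over users of $I_e$ and of $I_o$, respectively. Sampling the dataset contributes at most $\ell/(dn)$ to each variance. Subtracting this term and using (5) and convexity of $1/x$ proves (c). ∎

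## Appendix F. Proof of Lemma 2

Notation in this appendix is local. Let $X,X'$ be independent copies of a summand. For $\ell=1$, take expectations in $(\tau-X)_+\le(q-X)^2/2$. Now let $\ell\ge2$, so that $p\le\frac14$, and suppose the lemma fails.

**Step 1. Choose an extremal counterexample.** Put $\sigma_p=\sqrt{\ell pq}$, $r_p=\tau/\sigma_p$ and $\tilde S=S/\sigma_p$. Then

$$\Phi:=\frac{\mathbb E(\tau-S)_+-q^\ell/2}{\sigma_p}=\mathbb E(\tilde S-r_p)_+-\sigma_pq^{\ell-1}+r_p(1-q^\ell).$$

Maximize $\Phi$ over $p\in(0,\frac1{2\ell}]$ and over centered laws of $X/\sigma_p$ with variance at most $1/\ell$. These laws form a weakly compact set, and $\Phi$ is continuous by uniform integrability. Since $q^\ell\ge2\tau$, we have $\Phi\le\mathbb E(\tilde S-r_p)_+\le1/(4r_p)$, which tends to $0$ as $p\to0$. So the positive supremum is attained. At a maximizer $\operatorname{Var}X=pq$, because otherwise scaling $X$ up would increase $\Phi$.

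Let $R=\tau-(X_2+\dots+X_\ell)$ and $h(x)=\mathbb E(x-R)_+$. Differentiating along mixtures shows that the law of $X$ maximizes $\int h\,dQ$ among laws $Q$ with first two moments $(0,pq)$. The supremum of $\int h\,dQ$ is a finite concave function of these two moments, and $(0,pq)$ is interior to its domain. Take a supergradient $(\alpha,\omega/2)$ there and test it on point masses. This gives

$$h(x)\le\mathbb Eh(X)+\alpha x+\tfrac\omega2(x^2-pq)\qquad\text{for all }x. \tag{11}$$

Both sides have the same expectation at $X$, so equality holds on the support $K$ of $X$. Since $h$ is convex, it is differentiable at these contact points. Thus

$$\Pr(R<x)=\alpha+\omega x,\qquad \Pr(R=x)=0\qquad(x\in K). \tag{12}$$

Averaging gives $\Pr(S>\tau)=\alpha$ and $\Pr(S=\tau)=0$. By symmetry of the summands, $\mathbb E[S;S>\tau]=\omega\ell pq$. Hence

$$\Phi=\sigma_p(\omega-q^{\ell-1})+r_p(1-q^\ell-\alpha).$$

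Now differentiate the first formula for $\Phi$ in $p$, with the law of $\tilde S$ fixed. Since $(\sigma_pq^{\ell-1})'=r_p\ell q^{\ell-1}$, we get $\partial_p\Phi=r_p'(1-q^\ell-\alpha)$, where $r_p'<0$. So either $\tau=0$ or $\alpha=1-q^\ell$. In both cases $\Phi>0$ implies $\omega>q^{\ell-1}$. With $a=\alpha/\omega$ and $F=(1-\alpha)/\omega$, this reads

$$a+F<q^{1-\ell}. \tag{13}$$

**Step 2. Bound the gaps of the support.** By (12), $K\subseteq[-a,F]$. If $\tau>0$, then $1-\alpha=q^\ell\ge\frac12$, so $a\le F<q$. If $\tau=0$, then $\ell pq=q/2$ and $\mathbb ER=0$, so (11) becomes

$$\mathbb E(x-R)_+\le\tfrac\omega2(q^2+2ax+x^2),\qquad \mathbb E(R-x)_+\le\tfrac\omega2(q^2-2Fx+x^2), \tag{14}$$

with equality on $K$. Taking $x=-a$ and $x=F$ gives $a,F\le q$. In both cases $K\subseteq[-q,q]$.

Every gap $(x',x)$ between points of $K$ has length at most $1$. This is clear unless $x'<0<x$. In that case $\mathbb E(X-x)(X-x')\ge0$ gives $-xx'\le pq$. Then $(q-x)(q+x')\ge0$ gives $q(x-x')\le q^2-xx'\le q$.

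**Step 3. Tilt the distribution.** Let $x'<x$ be in $K$. By (12) and equality in (11), the event $x'<R<x$ has probability $\omega(x-x')$, and the conditional mean of $R$ on it is $(x+x')/2$.

Fix $z>0$ and put $G(x)=\mathbb E[e^{zR};R<x]$. If $x-x'\le1$, Jensen's inequality and convexity of $\sinh$ on $[0,\infty)$ give

$$G(x)-G(x')\ge\omega(x-x')e^{z(x+x')/2}\ge\omega\,\frac{e^{zx}-e^{zx'}}{2\sinh(z/2)}.$$

By Step 2, any two points of $K$ are joined by a finite increasing chain in $K$ with steps at most $1$. So the inequality between the outer terms holds for all $x'<x$ in $K$.

Define

$$M(z)=\mathbb Ee^{-zX},\qquad \Gamma(z)=\frac{\mathbb E[e^{-zS};S>\tau]}{M(z)^\ell},\qquad \varphi(z)=\frac{e^{-\tau z}}{2\sinh(z/2)}.$$

Differentiating, and using the symmetry of the summands, we obtain

$$-\Gamma'(z)=\frac{\ell e^{-\tau z}}{2M^{\ell+1}}\,\mathbb E\big[(X-X')e^{-z(X+X')}(G(X)-G(X'))\big]\ge\omega\varphi\,\frac{\ell M'}{M^{\ell+1}}.$$

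We have $\Gamma(0)=\alpha$ and $\Gamma\ge0$. Also $1-M^{-\ell}=O(z^2)$ at $0$, and $\varphi\to0$ at infinity. Integration by parts therefore yields

$$a\ge\int_0^\infty(1-M^{-\ell})(-\varphi')\,dz,\qquad\text{where }-\varphi'>0. \tag{15}$$

Put $\kappa=\mathbb EX^3/(pq)$ and $\Delta=q-p-\kappa$. Then $pq\Delta=\mathbb E(q-X)(X+p)^2\ge0$. Write $u=e^{-z}$ and $\chi=(1+u)z-2(1-u)$. As a function of $z$, we have $\chi(0)=\chi'(0)=0$ and $\chi''=ze^{-z}$. Hence $0\le\chi\le z^2/(2e)$.

The cubic Hermite interpolant of $x\mapsto e^{-zx}$ with double nodes $-p$ and $q$ lies below this function, because its fourth derivative is positive. The leading coefficient of the interpolant is $-e^{pz}\chi$. Comparing moments with the centered Bernoulli$(p)$ law gives

$$M(z)\ge e^{pz}(q+pu+pq\Delta\chi). \tag{16}$$

If $M$ is replaced by $e^{pz}(q+pu)$, then undoing the integration by parts shows that the integral in (15) equals

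$$\ell pq\int_0^1(q+pu)^{-\ell-1}du=q^{1-\ell}-q. \tag{17}$$

So $a\ge q^{1-\ell}-q$. If $\tau>0$, this contradicts $a=(1-q^\ell)/\omega<q^{1-\ell}-q$.

From now on $\tau=0$, so $p=\frac1{2\ell}$. The variable $-X$ is then also a maximizer, and we may assume $\kappa\ge0$. Put $v=pq$ and $W=\ell v=q/2$. We will show that $F\ge q-\Delta/8$ and $a\ge q^{1-\ell}-q+\Delta/8$.

**Step 4. Show that $\Delta\le(q-p)/2$.** By (14), the convex function $\mathbb E|x-R|$ touches $\omega P(x)$ from below on $K$, where $P(x)=q^2+(a-F)x+x^2$. Hence

$$\mathbb E|S|=\omega q,\qquad \mathbb E[S|S|]=\omega W(a-F+\kappa).$$

Let $H(x)=\mathbb E[(x-R)|x-R|]$, so that $H'(x)=2\,\mathbb E|x-R|$. For $x'<x$ in $K$, bounding $H'$ below by its tangents at $x'$ and $x$ gives

$$H(x)-H(x')\ge2\omega\int_{x'}^xP-\tfrac\omega6(x-x')^3.$$

Now $\mathbb E|S|^3=\frac\ell2\,\mathbb E[(X-X')(H(X)-H(X'))]$ and $\mathbb E(X-X')^4=2\,\mathbb EX^4+6v^2$. With $\Lambda=\ell(\mathbb EX^4-v^2)$, it follows that

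$$\mathbb E|S|^3\ge\omega\big(2q^2W+(a-F)\kappa W+\Lambda/2\big).$$

For $Y=S^2-\kappa S$ we therefore have

$$\operatorname{Var}Y=\Lambda+W\big(q(q-p)-\kappa^2\big),\qquad \operatorname{Cov}(|S|,Y)\ge\omega\Big(\frac\Lambda2+W\big(q(q-p)-\kappa^2\big)\Big).$$

Expanding $\operatorname{Var}(|S|-\omega Y)\ge0$ gives

$$\kappa^2\ge q(3-2p)-\omega^{-2}>q(3-2p)-q^{2-2\ell}.$$

Next, $\ln q^{1-2\ell}=1-\sum_{j\ge1}\frac{p^j}{j(j+1)}\le1+\ln(1-p/2)$, because $j+1\le2^j$. Using $e<\frac{11}4$ and $p\le\frac14$, we get

$$q^{2-2\ell}\le\tfrac{11}4(1-p)(1-\tfrac p2)\le\tfrac{11}4-4p+p^2=q(3-2p)-\tfrac14(q-p)^2.$$

So $\kappa\ge(q-p)/2$, which is the claim.

**Step 5. Show that $F\ge q-\Delta/8$.** Let $b=\max K\in(0,q]$. From $\mathbb E(b-X)(X+v/b)^2\ge0$ we get $b\ge\kappa+v/b\ge\kappa+p\ge\frac12$.

By equality in (14), $\mathbb ES_-^2=-\ell\,\mathbb E[X_1S_-]=\omega W(F-\kappa/2)$. We bound the same quantity below by conditioning on $X_1=x$, so that $S_-=(R-x)_+$. By Jensen's inequality, the event $x<R<b$ contributes at least $\omega(b-x)^3/4$. On the event $R>b$ we use

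$$(R-x)^2\ge(b-x)^2+2(b-x)(R-b)+b(R-b)-b^2/4.$$

Here $\Pr(R>b)=\omega(F-b)$, and $\mathbb E(R-b)_+$ is given by equality in (14). Averaging over $x$ gives

$$W\Big(F-\frac\kappa2\Big)\ge\frac{b^3+3bv-\kappa v}4+(F-b)\Big(\frac{3b^2}4+v\Big)+\frac{3b}2(q^2-2Fb+b^2).$$

With $\beta=b/q\in[\frac12,1]$ and $r=p/q\le\frac13$, this rearranges to

$$(q-F)(2-2r+9\beta^2)\le\Delta-q\big[(1-\beta)^2(4\beta-1)+r(1-\beta)\big].$$

The bracket is nonnegative, and $q\ge2\Delta$ by Step 4. So it suffices to check that

$$N(\beta)+16r(1-\beta)\ge6+2r,\qquad\text{where }N(\beta)=9\beta^2+16(1-\beta)^2(4\beta-1).$$

The derivative $N'=192\beta^2-270\beta+96$ has negative discriminant, so $N(\beta)\ge N(\frac12)=\frac{25}4$. This settles $\beta\le\frac78$. For $\beta\ge\frac78$ we have $N(\beta)\ge9\beta^2>\frac{20}3\ge6+2r$.

**Step 6. Show that $a\ge q^{1-\ell}-q+\Delta/8$.** At $\tau=0$ we have $-\varphi'=u^{1/2}(1+u)/(2(1-u)^2)$. Put

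$$\gamma(u)=\frac{\chi\,(1+u)}{2(1-u)^2}=\frac\chi2\sum_{j\ge0}(2j+1)u^j.$$

Convexity of $x^{-\ell-1}$ gives $x^{-\ell}-(x+y)^{-\ell}\ge\ell y(x+y/2)^{-\ell-1}$ for $x>0$ and $y\ge0$. So (15)–(17) imply

$$a-(q^{1-\ell}-q)\ge\frac{q\Delta}2\int_0^1\gamma(u)\Big(q+pu+\frac{pq\Delta\chi}2\Big)^{-\ell-1}du. \tag{18}$$

Direct integration gives $c_j:=\int_0^1u^j\chi\,du=((j+1)(j+2))^{-2}$ and $\int_0^1\chi^2du=\frac{19}{54}$. Moreover $\sum_{j\ge0}(2j+3)c_j=1$, $\sum_{j\ge0}c_j=\frac{\pi^2}3-3$, and $u\chi\le z^2e^{-z}/(2e)\le2e^{-3}<\frac1{10}$. Therefore

$$\int_0^1\gamma=\frac72-\frac{\pi^2}3>0.21,\qquad \int_0^1u\gamma=\frac{53}8-\frac{2\pi^2}3<0.0453,\qquad \int_0^1\chi\gamma\le\frac12\Big(\frac{19}{54}+\frac1{10}\Big)<0.226.$$

Under the probability density proportional to $\gamma$, the mean of $u$ is thus below $0.216$, and the mean of $\chi$ is below $1.08$. By Step 4 and $p\le\frac14$, the mean of $1-u-q\Delta\chi/2$ is at least

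$$0.784-0.27\,q(q-p)\ge\tfrac12+\tfrac{2p}3=:\lambda.$$

By Jensen's inequality, the right side of (18) is at least $0.105\,\Delta\,q(1-p\lambda)^{-\ell-1}$. Finally,

$$\ln\big[q(1-p\lambda)^{-\ell-1}\big]\ge-p-\tfrac23p^2+(\tfrac12+p)\lambda=\tfrac14-\tfrac p6\ge\tfrac5{24},$$

and $0.105\cdot\frac{29}{24}>\frac18$. This proves the claim.

Steps 5 and 6 give $a+F\ge q^{1-\ell}$, which contradicts (13). ∎
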